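# On Stochastic Gradient Manipulation under Interpolation: Divergence, Weight Clipping, and Max-Margin Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods compute task weights from the current mini-batch, which biases the update and can prevent convergence. The models they train, however, are often large enough to fit all tasks at once. We ask whether the bias matters in this regime, for classification with the cross-entropy loss. For the standard methods it does. We construct two-task logistic regression problems with linearly independent features on which MGDA, PCGrad and CAGrad, run with one shared example per step, drive both losses to infinity from every initialization. We then show that clipping the weights to any fixed interval $[1/B,B]$ restores convergence, although the update remains biased. This holds for homogeneous semialgebraic networks, including deep ReLU networks without biases. Training must start from a separating point of sufficiently large norm, or, with a suitable constant step size, from a sufficiently large zero-output initialization whose tangent features separate the data. For every weighting rule and every batch size, the largest training loss then decays as $k^{-1+o(1)}$. Moreover, the parameters converge in direction to a KKT point of a max-margin problem that does not involve the weights.

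## 1 Introduction

A multi-task network shares its parameters among several losses, and a step that helps one loss may hurt another. Gradient manipulation methods such as MGDA [2, 3], PCGrad [4] and CAGrad [5] respond by reweighting the task gradients at every step.

Zhou et al. [1] showed that these methods can miss the Pareto set when the gradients come from mini-batches. The weights are correlated with the gradient noise, so the combined direction is biased. Their remedy and later ones work by making this bias vanish, through averaged weights, growing batches, gradient tracking or independent samples [1, 6–10]. The resulting theorems concern smooth objectives and, without convexity, give Pareto criticality.

This leaves open the setting that motivates the methods. A deep ReLU network is nonsmooth and nonconvex, and it can often interpolate the data of all its tasks. Does the bias still matter for such a model? If training succeeds, what does the choice of rule change about the solution? We answer these questions for homogeneous classifiers.

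First, interpolation alone does not help. We give a separable two-task logistic regression on which both losses diverge under MGDA, PCGrad and CAGrad with one shared example per step (Theorem 1). Divergence holds for every initialization, every constant step size and every order of the examples.

Second, the bias need not be removed. We clip each weight to $[1/B,B]$ and allow it to depend arbitrarily on the current mini-batch and on the past. For homogeneous semialgebraic networks with cross-entropy losses, all training losses then tend to zero at batch size one, with a constant step size (Theorem 2). The theorem covers separating initial points of large norm, large zero-output initializations with separating tangent features and a suitable step size, and any run whose normalized margin eventually stays above a positive constant.

Third, under the same conditions we identify the limit. The normalized parameters converge to a single point, which is a KKT direction of the max-margin problem for the pooled data of all tasks. This is the same problem that governs training on the plain sum of the losses. Furthermore, no clipped rule can escape a locally optimal margin once it is close to it and the norm is large (Corollary 1). These results give a theoretical counterpart to the observation that multi-task optimizers often perform like the plain sum [13, 14].

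The convergence in direction appears to be new for ReLU networks even in the special case of ordinary SGD on one task.

## 2 Preliminaries

### 2.1 Multi-Task Classification

There are $m$ tasks with $n$ examples each, and a parameter vector $x\in\mathbb R^d$. Example $j$ of task $i$ has a nonempty finite set $\mathcal A_{ij}$ of wrong labels. For $a\in\mathcal A_{ij}$, the *margin* $q_a(x)$ is the correct logit minus the logit of that wrong label. Let $\mathcal A$ be the disjoint union of these sets. The cross-entropy objectives are

$$f^i(x)=\frac1n\sum_{j=1}^n\log\Big(1+\sum_{a\in\mathcal A_{ij}}e^{-q_a(x)}\Big),\qquad i\in[m].$$

A point *separates* the data if all its margins are positive. For differentiable objectives, let $\Gamma(x)$ be the distance from $0$ to $\operatorname{conv}\{\nabla f^i(x)\}$. A point is Pareto critical when $\Gamma(x)=0$.

### 2.2 Gradient Manipulation Rules

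As in [1], a rule turns task gradients $g^1,\dots,g^m$ into weights $\lambda^i\ge0$ and steps along $-v$, where $v=\sum_i\lambda^ig^i$. We call it *conflict-free* if $\langle g^i,v\rangle\ge0$ for all $i$.

**MGDA** takes for $v$ the shortest vector in $\operatorname{conv}\{g^i\}$. It is conflict-free. Its weights sum to one but have no positive lower bound.

**PCGrad**, for two tasks, projects each gradient onto the orthogonal complement of the other when their inner product is negative, and averages the results. It is conflict-free. Its weights are at least $1/2$ but have no upper bound.

**CAGrad** with parameter $c\in(0,1]$ maximizes $\min_i\langle g^i,v\rangle$ subject to $\|v-\bar g\|\le c\|\bar g\|$, where $\bar g$ is the mean gradient. For linearly independent gradients, the optimality conditions give

$$v=\bar g+c\|\bar g\|\,g_*/\|g_*\|,\tag{1}$$

where $g_*$ is a convex combination of the gradients attaining the minimum. Its weights are at least $1/m$ but have no upper bound.

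## 3 General Framework for Interpolating Networks

### 3.1 The Model

**Assumption 1.** *There is $p\ge1$ such that each $q_a$ is locally Lipschitz, semialgebraic, and satisfies $q_a(rx)=r^pq_a(x)$ for $r>0$. Its computed gradients lie in a semialgebraic conservative field $D_a$ with convex values, and $D_a(rx)=r^{p-1}D_a(x)$.*

A *conservative field* for $q$ [22] is a locally bounded set-valued map $D$ with closed graph and nonempty values that obeys the chain rule. That is, along any absolutely continuous curve, for almost every $\tau$,

$$\tfrac{d}{d\tau}q(x(\tau))=\langle v,\dot x(\tau)\rangle\quad\text{for all }v\in D(x(\tau)).$$

One may take the Clarke subdifferential. One may also take the convex hull of the outputs of backpropagation, with $\mathrm{ReLU}'(0)$ ranging over $[0,1]$ [22]. Thus Assumption 1 covers bias-free ReLU networks with a shared trunk and task heads of equal total depth $p$.

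The chain rule along a ray gives Euler's identity:

$$\langle v,x\rangle=p\,q_a(x)\qquad\text{for }v\in D_a(x).\tag{2}$$

### 3.2 The Stochastic Iteration

At step $k$, task $i$ receives a batch of $b\ge1$ examples and forms its mini-batch gradient $g_k^i$. The tasks may share a batch. The update $x_{k+1}=x_k-\eta\sum_i\lambda_k^ig_k^i$ can be written as

$$x_{k+1}=x_k+\sum_{a\in\mathcal A}w_{k,a}\,\pi_a(x_k)\,v_{k,a},\qquad v_{k,a}\in D_a(x_k).\tag{3}$$

Here, for $a\in\mathcal A_{ij}$,

$$\pi_a=\frac{e^{-q_a}}{1+\sum_{a'\in\mathcal A_{ij}}e^{-q_{a'}}},$$

and $w_{k,a}$ is $\eta\lambda_k^i/b$ times the number of occurrences of $j$ in the batch of task $i$.

**Assumption 2.** *The steps can be divided into consecutive epochs $t=0,1,\dots$ such that every example of every task occurs in every epoch, and epoch $t$ has at most $S\log(t+3)$ steps.*

Cyclic orders and random reshuffling satisfy this assumption. For uniform sampling that is independent across steps, end an epoch as soon as all examples have appeared. Its length exceeds an integer $l$ with probability at most $mne^{-l/n}$. By a union bound, Assumption 2 holds with probability at least $1-\delta$ for $S=n(2+\log(3mn/\delta))$, and hence almost surely for some $S$. We use no other property of the sampling.

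Let $\mathbb S$ be the unit sphere, and let $\gamma(u)=\min_aq_a(u)$ for $u\in\mathbb S$. The *normalized margin* of $x\neq0$ is $\gamma(x/\|x\|)$.

**Definition 1 (Max-margin convergence).** *A run is max-margin convergent if:*

1. *$\max_if^i(x_k)=k^{-1+o(1)}$;*
2. *$x_k/\|x_k\|$ converges to a point $u_\infty$ with $\gamma(u_\infty)>0$;*
3. *$x^*=\gamma(u_\infty)^{-1/p}u_\infty$ is a KKT point of*

$$\min_x\ \tfrac12\|x\|^2\quad\text{subject to}\quad q_a(x)\ge1\ \text{ for all }a\in\mathcal A.\tag{4}$$

*The last condition means that $x^*$ is feasible and $x^*\in\sum_a\mu_aD_a(x^*)$ for some $\mu_a\ge0$ that vanish on the inactive constraints.*

## 4 The Divergence of Stochastic Gradient Manipulation under Interpolation

**An illustrative example.** Fix $c\in(0,1]$, and set $K=\lceil4/c\rceil$ and $n=2(K^2+1)$. Using an orthonormal basis $e_0,e_1,\dots,e_n,e_1',\dots,e_n'$ of $\mathbb R^{2n+1}$, define

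$$\phi_j=e_0+Ke_j,\qquad\psi_j=-2e_0-e_j+e_j'.\tag{5}$$

There are two binary tasks. For $j\le n/2$, example $j$ has margin $\langle\phi_j,x\rangle$ in task 1 and margin $\langle\psi_j,x\rangle$ in task 2. For $j>n/2$ the roles are exchanged. The $2n$ features are linearly independent, so both losses can be driven to zero together.

**Theorem 1.** *Run (3) on problem (5) with batch size one, the same example for both tasks, and any constant $\eta>0$. Use CAGrad with parameter $c$, or any conflict-free rule with $\lambda^1,\lambda^2\ge0$ and $\lambda^1+\lambda^2\ge1$, such as MGDA or PCGrad. For every $x_0$ and every sequence of examples,*

$$f^1(x_k)\to\infty,\qquad f^2(x_k)\to\infty,\qquad\liminf_k\Gamma(x_k)>0.$$

The proof is in Appendix B. The logistic gradient never vanishes, so the rules keep protecting the margin $\langle\psi_j,x\rangle$ however large it becomes. This protection lowers the coordinate $e_0$, on which all the other examples depend.

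**Comparison with existing results.** The example in [1] has competing objectives and a persistent gap to the Pareto set. Here there is no trade-off between the tasks, and the losses diverge along every sample path. Hu et al. [11] identify non-conflicting directions as a route to convergence with exact gradients. Theorem 1 shows that imposing the same property on single examples can force divergence. Boudou et al. [12] establish a different defect of non-affine aggregation, namely the loss of monotonicity.

## 5 Weight-Clipped Stochastic Gradient Manipulation

> **Algorithm 1: Weight-clipped gradient manipulation**
>
> **Input:** $x_0$, step size $\eta>0$, bound $B\ge1$, and any weighting rule.
>
> For $k=0,1,\dots$:
> 1. Compute the mini-batch gradients $g_k^1,\dots,g_k^m$.
> 2. Obtain $\hat\lambda_k$ from the rule, which may use these gradients and any other information.
> 3. Set $\lambda_k^i=\min\{B,\max\{1/B,\hat\lambda_k^i\}\}$.
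> 4. Set $x_{k+1}=x_k-\eta\sum_i\lambda_k^ig_k^i$.

A rule whose weights already lie in $[1/B,B]$ is unchanged. Taking $B=1$ gives SGD on the sum of the losses.

**Algorithmic insight.** Write $x=ru$ with $u\in\mathbb S$. When all margins are large, the coefficient of $v_{k,a}$ in (3) is about $w_{k,a}\exp(-r^pq_a(u))$. Bounded weights cannot compete with the exponential, so the update over an epoch is concentrated on nearly minimal margins. The bias only determines *which* convex combination of their gradients is used.

To express this, let $P_u=I-uu^\top$, let $\mathbb B$ be the closed unit ball, and for $\varepsilon\in[0,1]$ define

$$\mathcal D_\varepsilon(u)=\operatorname{conv}\big\{P_uv:\ v\in D_a(y),\ \|y-u\|\le\varepsilon,\ q_a(u)\le\gamma(u)+\varepsilon\big\}+\varepsilon\mathbb B.$$

We will show that the normalized parameters move with velocity in $\mathcal D_\varepsilon$, where $\varepsilon$ decays exponentially in a suitable time variable. The next lemma shows that every choice of velocity from these sets leads to convergence.

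**Lemma 1.** *Under Assumption 1 there are $\theta>0$ and $\varepsilon_*\in(0,1]$ with the following property. Let $0<\varepsilon_0\le\varepsilon_*$, $\omega>0$ and $\varepsilon(\tau)=\varepsilon_0e^{-\omega\tau}$. Let $u$ be a Lipschitz curve in $\mathbb S$, defined on $[0,T]$ or $[0,\infty)$, with $\dot u(\tau)\in\mathcal D_{\varepsilon(\tau)}(u(\tau))$ almost everywhere.*

*(a) For $\tau'\ge\tau$, we have $\gamma(u(\tau'))\ge\gamma(u(\tau))-C\varepsilon(\tau)^\theta$, where $C$ depends only on the network, the data and $\omega$.*

*(b) If the domain is $[0,\infty)$, then $u(\tau)$ converges to a point $u_\infty$ with $0\in\mathcal D_0(u_\infty)$.*

**Convergence analysis.** Call $u_0\in\mathbb S$ a *regular zero-output initialization* if:

- $q_a(u_0)=0$ for all $a$;
- near $u_0$, each $q_a$ is $C^1$ and $D_a=\{\nabla q_a\}$;
- some $z$ satisfies $\langle\nabla q_a(u_0),z\rangle>0$ for all $a$.

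The last condition says that the tangent features separate the data. A bias-free ReLU network meets all three conditions if its linear heads are zero, no hidden preactivation vanishes on the data, and the last hidden features of each task's examples are linearly independent.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 is max-margin convergent for every weighting rule, every $B\ge1$ and every batch size $b$, in each of the following cases.*

*(a) The initialization and $\eta>0$ are arbitrary, and the run satisfies $\liminf_k\gamma(x_k/\|x_k\|)>0$.*

*(b) The step size $\eta>0$ is arbitrary, $x_0$ has normalized margin at least $\gamma_0>0$, and $\|x_0\|\ge R$. Here $R$ depends only on the network, the data and $b,B,S,\eta,\gamma_0$.*

*(c) We have $x_0=\alpha u_0$ for a regular zero-output initialization $u_0$, with $\alpha\ge\alpha_0$ and $\alpha^{-\kappa}\le\eta\le c_0\alpha^{2-p}$. Here $\kappa\ge p$ is any fixed number, and $\alpha_0,c_0>0$ depend only on the network, the data and $u_0,b,B,S,\kappa$.*

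***Remark.*** In cases (b) and (c), nothing is assumed about the later margins. Case (c) uses the tangent features only to reach a separating point. Its conclusion concerns the nonlinear problem (4), with all layers trained. Neither side of the clipping can be dropped: problem (5) satisfies Assumption 1, MGDA obeys the upper bound on the weights, and PCGrad and CAGrad obey the lower bound.

Different rules may reach different KKT points of (4). Locally optimal margins, however, attract all of them.

**Corollary 1.** *Under Assumptions 1 and 2, fix $b,B,S,\eta$. Let $\mathcal E\subset\mathbb S$ be compact, with $\gamma=\gamma_{\mathcal E}>0$ on $\mathcal E$ and $\gamma<\gamma_{\mathcal E}$ on $U\setminus\mathcal E$ for some neighborhood $U$ of $\mathcal E$. There are a neighborhood $U'$ of $\mathcal E$ and a number $R$ such that, for every rule, each run of Algorithm 1 with $x_0/\|x_0\|\in U'$ and $\|x_0\|\ge R$ converges in direction to a point of $\mathcal E$.*

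For linear margins, (4) has a unique KKT point. All runs covered by Theorem 2 then converge to the same classifier.

**Comparison with existing convergence results.** The max-margin bias of gradient descent was established for linear models in [15] and for homogeneous networks in [16]. Ji and Telgarsky [17] proved convergence in direction for gradient flow. Its insensitivity to reweighting was observed in [19] and analyzed for fixed weights in [20]. Zhai et al. [21] treat weights that converge to positive limits, for linear models and wide networks. Our weights need not converge and may depend on the noise.

The closest result is that of Schechtman and Schreuder [18], from whom we take the idea of viewing normalized SGD as a perturbed conservative flow of the margin. For ordinary SGD, under the hypothesis of case (a), they show that the normalized iterates approach the set of critical directions. Theorem 2 allows biased updates, proves convergence to one point, and in cases (b) and (c) derives the persistence of the margin.

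Our proof of Lemma 1 uses the projection formula of [22, 23] and Kurdyka's length argument [24]. Following a subgradient trajectory through its projections onto strata is an idea used by Lai and Song [25], who study exact subgradient sequences with diminishing steps.

## 6 Conclusions

For homogeneous classifiers that interpolate their data, correlation between weights and noise is compatible with convergence. Under the conditions of Theorem 2, every rule with weights bounded above and away from zero fits all tasks and satisfies the same limiting optimality conditions as the sum of the losses. Without either bound, all losses can diverge.

**Limitations.** The thresholds $R$ and $\alpha_0$ are not explicit, and we do not show that standard initialization scales meet them. Regression losses, non-homogeneous architectures and Adam are not covered. Theorem 1 concerns batch size one with a shared example. Theorem 2 is asymptotic and concerns training data, so it does not exclude benefits of gradient manipulation at finite times. We report no experiments.

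# Supplementary Materials

Appendix A states the geometric facts we use. Appendix B proves Theorem 1, Appendix C proves Lemma 1, and Appendix D proves Theorem 2 and Corollary 1. Constants $C$ may change from line to line and never depend on the rule or on the sample sequence, except where noted.

## A Background from Semialgebraic Geometry

**(F1)** [26] Sets defined by first-order formulas in semialgebraic data are semialgebraic. A positive semialgebraic function of $\delta\in(0,1)$ exceeds some power $\delta^N$ for all small $\delta$. Every finite family of semialgebraic sets has a compatible *stratification*. This is a finite partition into semialgebraic $C^3$ submanifolds $M$, with $\overline M\setminus M$ contained in strata of smaller dimension.

**(F2)** [22, Theorem 4] If $D$ is a semialgebraic conservative field for a semialgebraic function $q$, there is a stratification such that $q$ is $C^3$ on each stratum $M$ and $\operatorname{Proj}_{T_xM}D(x)=\{\nabla_Mq(x)\}$ for $x\in M$.

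**(F3)** [23, 24] Let $\varphi$ be a semialgebraic $C^1$ function on a bounded semialgebraic submanifold $M$, and let $\varphi_0\in\mathbb R$. There are $\beta\in[1/2,1)$ and $C$ such that $|\varphi-\varphi_0|^\beta\le C\|\nabla_M\varphi\|$ wherever $|\varphi-\varphi_0|$ is sufficiently small.

We also use the tubular neighborhood theorem. Near a point of a $C^3$ submanifold, the nearest-point projection is single-valued and $C^1$, and its derivative at that point is the projection onto the tangent space.

Take a stratification compatible with those of (F2) for all $a$, with $\mathbb S$, and with the sets $\{q_a\le q_{a'}\}$. Keep the strata contained in $\mathbb S$. The set of minimizing indices is constant on each of them, so $\gamma$ is $C^3$ on each.

For $u$ in a stratum $M$, write $\operatorname{grad}\gamma(u)=\nabla_M\gamma(u)$. Since $T_uM\subset u^\perp$, (F2) gives

$$\operatorname{Proj}_{T_uM}w=\operatorname{grad}\gamma(u)\qquad\text{for all }w\in\mathcal D_0(u).\tag{6}$$

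The sets $\mathcal D_\varepsilon(u)$ increase with $\varepsilon$. By Carathéodory's theorem, the graph of $(u,\varepsilon)\mapsto\mathcal D_\varepsilon(u)$ is compact and semialgebraic. Let $V\geq 1$ bound the norms of its values. Then $\|\operatorname{grad}\gamma\|\le V$.

## B Proof of Theorem 1

Suppose example $j$ is drawn at step $k$. The two gradients are $g^\phi=-\pi_\phi\phi_j$ and $g^\psi=-\pi_\psi\psi_j$, with $\pi_\phi,\pi_\psi>0$. Hence

$$x_{k+1}-x_k=\eta(\mu_k\phi_j+\nu_k\psi_j),\qquad\mu_k,\nu_k\ge0,\qquad\mu_k+\nu_k\ge\min\{\pi_\phi,\pi_\psi\}.$$

We claim that $\nu_k\ge\mu_k$. We have $\|\psi_j\|^2=6$ and $\langle\phi_j,\psi_j\rangle=-(K+2)\le-6$. So the claim follows whenever $\langle g^\psi,v\rangle\ge0$, and in particular for conflict-free rules.

For CAGrad, suppose first that $g^\phi$ attains $\min_i\langle g^i,v\rangle$. Then

$$\langle g^\psi,v\rangle\ge\langle\bar g,v\rangle\ge(1-c)\|\bar g\|^2\ge0,$$

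and the claim follows. Otherwise $g_*=g^\psi$ in (1). Then $\mu_k=\pi_\phi/2$, and the triangle inequality gives

$$\sqrt6\,\nu_k=\tfrac12\|g^\psi\|+c\|\bar g\|\ge\tfrac c2\|g^\phi\|\ge cK\mu_k\ge4\mu_k.$$

This proves the claim.

Let $s^1=\sum_{j\le n/2}\phi_j$ and $s^2=\sum_{j>n/2}\phi_j$. For all $i$ and $j$, we have $\langle s^i,\phi_j\rangle\le n/2+K^2$ and $\langle s^i,\psi_j\rangle\le-n$. Therefore

$$\langle s^i,x_{k+1}-x_k\rangle\le\eta(K^2-n/2)\nu_k=-\eta\nu_k.$$

If $\sum_k\nu_k$ were finite, the iterates would be bounded. Then $2\nu_k\ge\min\{\pi_\phi,\pi_\psi\}$ would be bounded away from zero, a contradiction. So $\langle s^i,x_k\rangle\to-\infty$. Since $\log(1+e^{-q})\ge\max\{0,-q\}$,

$$f^i(x_k)\ge-\langle s^i,x_k\rangle/n\to\infty.$$

For large $k$, each task has a negative margin. Every convex combination of $-\nabla f^1(x_k)$ and $-\nabla f^2(x_k)$ is then a nonnegative combination of the features, with coefficient sum at least $1/(2n)$. Linear independence bounds its norm away from zero. ∎

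## C Proof of Lemma 1

Let $X_j$ be the union of the strata of dimension at most $j$. It is closed, with $X_{-1}=\emptyset$ and $X_{d-1}=\mathbb S$. Let $\Pi_j$ be the nearest-point projection onto $X_j$. The distance to the empty set is $+\infty$.

### C.1 Motion near One Stratum

**Lemma 2.** *There are $\delta_*\in(0,1/2]$ and an integer $N\ge2$ with the following property. Let $0<\delta\le\delta_*$, $h=\delta^N$ and $0\le j\le d-1$. Suppose $u\in\mathbb S$ satisfies $\operatorname{dist}(u,X_{j-1})\ge\delta$ and $\operatorname{dist}(u,X_j)\le h$. Then $\Pi_j$ is single-valued and $C^1$ near $u$, $\Pi_j(u)\notin X_{j-1}$, and*

$$\|D\Pi_j(u)w-\operatorname{grad}\gamma(\Pi_j(u))\|\le\delta\qquad\text{for all }w\in\mathcal D_h(u).$$

*Proof.* Fix $\delta\in(0,1)$. We first show that the assertion holds for some $h>0$. Otherwise there are a fixed $j$ and counterexamples $u_l$ with $h_l\to0$. Along a subsequence, $u_l\to u\in X_j\setminus X_{j-1}$.

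Near $u$, the set $X_j$ coincides with the stratum $M$ containing $u$. So the first two conclusions hold for large $l$, and the inequality must fail for some $w_l\in\mathcal D_{h_l}(u_l)$. By compactness we may assume $w_l\to w\in\mathcal D_0(u)$. The left side of the inequality then tends to $\|\operatorname{Proj}_{T_uM}w-\operatorname{grad}\gamma(u)\|$, which is zero by (6). This is a contradiction.

The assertion is a first-order statement about $(\delta,h)$ and remains true when $h$ decreases. The supremum of the admissible $h\le1$ is therefore a positive semialgebraic function of $\delta$. By (F1), it exceeds some $\delta^N$ for small $\delta$. ∎

### C.2 Motion across Strata

**Lemma 3.** *There are $\theta,\varepsilon_*,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_*$ and $0<T\le1$, and let $u:[0,T]\to\mathbb S$ be Lipschitz with $\dot u\in\mathcal D_\varepsilon(u)$ almost everywhere. Then there is a piecewise continuous $y:[0,T]\to\mathbb S$ with $\|y-u\|\le\varepsilon^\theta$ and*

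$$\gamma(u(T))-\gamma(u(0))\ge\int_0^T\|\operatorname{grad}\gamma(y)\|^2d\tau-C\varepsilon^\theta,\tag{7}$$

$$\max_\tau\|u(\tau)-u(0)\|\le\int_0^T\|\operatorname{grad}\gamma(y)\|\,d\tau+C\varepsilon^\theta.\tag{8}$$

*Proof.* For $\delta\le\delta_*$, define outer radii $h_j$ and inner radii $\delta_j$ by

$$\delta_{-1}=\delta,\qquad h_j=\delta_{j-1}^N,\qquad\delta_j=\delta h_j\qquad(0\le j\le d-1).$$

The $h_j$ decrease, and $h_{d-1}=\delta^{1/\theta}$ for some $\theta$ depending only on $N$ and $d$. Put $\varepsilon_*=\delta_*^{1/\theta}$ and take $\delta=\varepsilon^\theta$. Then $\varepsilon\le h_j$ for every $j$.

We assign time intervals to the levels $j=0,\dots,d-1$ in turn. Before stage $j$, the unassigned time consists of $U_j$ closed intervals on which $\operatorname{dist}(u,X_{j-1})\ge\delta_{j-1}$. Initially there is one interval, $[0,T]$. At stage $j$, scan each unassigned interval from left to right:

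1. Find the first time $s$ with $\operatorname{dist}(u(s),X_j)\le\delta_j$. If there is none, stop.
2. Let $s''$ be the first later time at which this distance equals $h_j$. If there is none, let $s''$ be the right endpoint.
3. Let $s'$ be the last time in $[s,s'']$ at which the distance is at most $\delta_j$. Assign $[s,s']$ to level $j$.
4. Unless $s''$ is the right endpoint, resume the scan from $s''$.

On an assigned interval the distance to $X_j$ is at most $h_j$, and at its endpoints it is at most $\delta_j$. On the closures of the remaining intervals the distance is at least $\delta_j$, as the next stage requires. The last stage assigns all remaining time, since $X_{d-1}=\mathbb S$.

Moving from distance $\delta_j$ to distance $h_j$ takes time at least $h_j/(2V)$. The number $n_j$ of intervals at level $j$ therefore satisfies

$$n_j\le U_j+2V/h_j,\qquad U_{j+1}\le U_j+n_j.$$

By induction $n_j\le C/h_j$, and hence

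$$\sum_jn_j\delta_j\le C\delta.\tag{9}$$

On an interval of level $j$, put $y=\Pi_j(u)$. Apply Lemma 2 with $\delta_{j-1}$ in place of $\delta$. It shows that $y$ is Lipschitz, stays in one stratum, and satisfies $\|\dot y-\operatorname{grad}\gamma(y)\|\le\delta$ almost everywhere. Also $\|y-u\|\le h_j\le\delta$. It follows that

$$\tfrac d{d\tau}\gamma(y)\ge\|\operatorname{grad}\gamma(y)\|^2-V\delta,\qquad\|\dot y\|\le\|\operatorname{grad}\gamma(y)\|+\delta.$$

Integrate these inequalities and sum over the intervals. Since $\gamma$ is Lipschitz, replacing $y$ by $u$ at all endpoints costs at most $C\delta$, by (9). This gives (7). For (8), stopping inside an interval costs one further error of at most $\delta$. ∎

### C.3 Completing the Proof

For part (a), divide $[\tau,\tau']$ into unit intervals and a remainder, and apply (7) to each. The errors form a geometric series with sum at most $C\varepsilon(\tau)^\theta$.

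For part (b), boundedness and part (a) imply that $\gamma(u(\tau))$ has a limit $\gamma_\infty$. Apply Lemma 3 on each interval $[l,l+1]$, and put

$$\zeta_l=\varepsilon(l)^\theta,\qquad G_l=\Big(\int_l^{l+1}\|\operatorname{grad}\gamma(y)\|^2d\tau\Big)^{1/2}.$$

Choose $\tau_l\in[l,l+1]$ with $\|\operatorname{grad}\gamma(y(\tau_l))\|\le G_l$. We use (7), then part (a), then (F3) on the finitely many strata. For large $l$,

$$\sum_{l'>l}G_{l'}^2\le\gamma_\infty-\gamma(u(l+1))+C\zeta_l\le\gamma_\infty-\gamma(y(\tau_l))+C\zeta_l\le C\big(G_l^{1/\beta}+\zeta_l\big).$$

Let $H_l=G_l+\zeta_l^\beta$ and $Z_l=\sum_{l'\ge l}H_{l'}^2$. Since $G_l\le V$, $2\beta\ge1$ and $\zeta_l$ is geometric, the last display gives $Z_l\le CH_l^{1/\beta}$. By concavity,

$$Z_l^{1-\beta}-Z_{l+1}^{1-\beta}\ge(1-\beta)Z_l^{-\beta}H_l^2\ge H_l/C.$$

So $\sum_lH_l<\infty$. By (8) and the Cauchy–Schwarz inequality, the oscillations of $u$ on the intervals $[l,l+1]$ are summable. Hence $u$ converges to some $u_\infty$.

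Fix $\sigma>0$. By compactness of the graph, $\dot u(\tau)\in\mathcal D_0(u_\infty)+\sigma\mathbb B$ for almost all large $\tau$. This set is closed and convex, so it contains $u(l+1)-u(l)$ for large $l$. These differences tend to zero. Letting $\sigma\to0$ gives $0\in\mathcal D_0(u_\infty)$. ∎

## D Proofs for the Convergence of Algorithm 1

Clipping and Assumption 2 give, for sums over the steps $k$ of epoch $t$,

$$\sum_kw_{k,a}\ge\frac\eta{Bb}\ \text{ for every }a,\qquad\sum_{k,a}w_{k,a}\le\eta B|\mathcal A|S\log(t+3).\tag{10}$$

### D.1 One Epoch

**Lemma 4.** *Fix $\gamma_0>0$ and $\kappa\ge1$. The following holds for all sufficiently large $r$. Suppose an epoch starts at $x=ru$ with $u\in\mathbb S$ and $\gamma(u)\ge\gamma_0/2$. Suppose its weights satisfy $\sum_kw_{k,a}\ge r^{-\kappa}$ for all $a$, and $\sum_{k,a}w_{k,a}\le r^\kappa$. Put $Q=r^p\gamma(u)$. Then:*

*(i) All iterates of the epoch, including its endpoint $x^+$, are within $e^{-Q/2}$ of $x$, and their margins differ from those at $x$ by at most $1$.*

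*(ii) We have $x^+=r(u+sz)$, with $\|z\|\le C$ and $r^{-C}e^{-Q}\le s\le r^Ce^{-Q}$.*

*(iii) The curve $u(\tau)=(u+\tau z)/\|u+\tau z\|$, $0\le\tau\le s$, satisfies $\dot u(\tau)\in\mathcal D_\varepsilon(u(\tau))$ with $\varepsilon=r^{-1/2}$.*

*(iv) We have $\gamma_0s/4\le\log(\|x^+\|/r)\le Cs$.*

*Proof.* Since $Q\ge\gamma_0r/2$, the quantity $e^{-Q/2}$ is eventually smaller than any fixed power of $1/r$.

While the iterates remain within $e^{-Q/2}$ of $x$, the gradients have norm at most $Cr^{p-1}$. The margins therefore change by at most $1$, and

$$\frac{e^{-1}}{1+|\mathcal A|}\,e^{-q_a(x)}\le\pi_a(x_k)\le e\cdot e^{-q_a(x)}.\tag{11}$$

The total displacement through the next step is thus at most $Cr^{\kappa+p-1}e^{-Q}\le e^{-Q/2}$. Induction gives (i).

Let $W=\sum_{k,a}w_{k,a}\pi_a(x_k)$. By (11), applied in the lower bound to an index of minimal margin,

$$C^{-1}r^{-\kappa}e^{-Q}\le W\le Cr^\kappa e^{-Q}.$$

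Define

$$s=Wr^{p-2},\qquad z=\sum_{k,a}\frac{w_{k,a}\pi_a(x_k)}W\,\hat v_{k,a},\qquad\hat v_{k,a}=r^{1-p}v_{k,a}\in D_a(x_k/r).$$

Summing (3) over the epoch gives (ii).

In the convex combination $z$, the indices with $q_a(u)>\gamma(u)+\varepsilon/2$ carry total weight at most $Cr^{2\kappa}e^{-\sqrt r/2}$. Since $\|u(\tau)-u\|\le Cs$, every other term satisfies

$$q_a(u(\tau))\le\gamma(u(\tau))+\varepsilon,\qquad\|x_k/r-u(\tau)\|\le\varepsilon.$$

Now $\dot u(\tau)=P_{u(\tau)}z/\|u+\tau z\|$. Discard the first group of indices, renormalize the combination, and replace the denominator by $1$. This changes the vector by at most $C(s+r^{2\kappa}e^{-\sqrt r/2})\le\varepsilon$, which proves (iii).

Finally, (2) and (i) give $\langle\hat v_{k,a},x_k/r\rangle\ge\gamma_0/2-r^{-p}$. Hence $\langle z,u\rangle\ge\gamma_0/3$, and

$$1+\gamma_0s/3\le\|u+sz\|\le1+Cs.$$

Since $s$ is small, (iv) follows. ∎

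### D.2 All Later Epochs

Write the first iterate of epoch $t$ as $r_tu_t$ with $u_t\in\mathbb S$, and put $Q_t=r_t^p\gamma(u_t)$.

**Lemma 5.** *Fix $\gamma_0>0$ and $\kappa\ge1$. There is $R$, depending only on the network, the data and $b,B,S,\gamma_0,\kappa$, with the following property. If some epoch $t_0$ satisfies*

$$r_{t_0}\ge R,\qquad\gamma(u_{t_0})\ge\gamma_0,\qquad r_{t_0}^{-\kappa}\le\eta\le r_{t_0}^\kappa,\qquad\log(t_0+3)\le r_{t_0}^\kappa,$$

*then the run is max-margin convergent. Moreover, the points $u_t$, $t\ge t_0$, lie on a continuous curve from $u_{t_0}$ to $u_\infty$ along which $\gamma\ge\gamma(u_{t_0})-Cr_{t_0}^{-\theta/2}$, and $0\in\mathcal D_0(u_\infty)$.*

*Proof.* Put $\kappa_1=\kappa+p+1$. We show by induction that, for all $t\ge t_0$,

$$r_t\ge r_{t_0},\qquad\gamma(u_t)\ge\gamma_0/2,\qquad\log(t+3)\le r_t^{\kappa_1}.\tag{12}$$

Assume this through epoch $t$. By (10), Lemma 4 applies to epochs $t_0,\dots,t$ with exponent $\kappa+\kappa_1+1$. Let $s_l$ be the duration of the curve for epoch $l$, and concatenate these curves. Epoch $l$ then starts at time $\tau_l=\sum_{t_0\le l'<l}s_{l'}$.

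By (iv), the norms increase and $r_l\ge r_{t_0}e^{\gamma_0\tau_l/4}$. Since each $s_l$ is small, (iii) shows that the concatenated curve satisfies the hypothesis of Lemma 1 with

$$\varepsilon_0=2r_{t_0}^{-1/2},\qquad\omega=\gamma_0/8.$$

Along the whole curve, including its endpoint $u_{t+1}$, we therefore have

$$\gamma\ge\gamma(u_{t_0})-Cr_{t_0}^{-\theta/2}\ge\gamma_0/2.$$

By (ii), each $s_l$ is at least $\exp(-Cr_{t+1}^p)$. By (iv), their sum is at most $(4/\gamma_0)\log r_{t+1}$. Hence $t+1-t_0\le\exp(Cr_{t+1}^p)$, and

$$\log(t+4)\le r_{t_0}^\kappa+Cr_{t+1}^p\le r_{t+1}^{\kappa_1}.$$

The constants do not depend on $t$, so one sufficiently large $R$ closes the induction.

*Direction.* By (12), $r_t\to\infty$. The upper bound in (iv) then gives $\tau_t\to\infty$. Lemma 1(b) yields $u_t\to u_\infty$, with $\gamma_\infty:=\gamma(u_\infty)\ge\gamma_0/2$ and $0\in\mathcal D_0(u_\infty)$. By (i), the whole sequence $x_k/\|x_k\|$ has the same limit.

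*Optimality conditions.* Since $0\in\mathcal D_0(u_\infty)$, there is a convex combination $\sum_a\mu_av_a$ over minimizing indices, with $v_a\in D_a(u_\infty)$, that is parallel to $u_\infty$. By (2), it equals $p\gamma_\infty u_\infty$. Rescaling by homogeneity gives the KKT conditions for (4).

*Rate.* Put $\rho_t=r_t^p$. By (ii) and (iv),

$$\rho_{t+1}-\rho_t=\exp\big(-(\gamma_\infty+o(1))\rho_t\big).$$

For any $\sigma\in(0,\gamma_\infty)$, the increments of $e^{(\gamma_\infty+\sigma)\rho_t}$ therefore tend to infinity, while those of $e^{(\gamma_\infty-\sigma)\rho_t}$ tend to zero. It follows that $(\log t)/\rho_t\to\gamma_\infty$, so $Q_t/\log t\to1$.

A step $k$ in epoch $t$ satisfies $t\le k\le S(t+1)\log(t+3)$. By (i), $\max_if^i(x_k)$ is within constant factors of $e^{-Q_t}$, which is $k^{-1+o(1)}$. ∎

### D.3 Proof of Theorem 2

**Case (b).** Apply Lemma 5 with $t_0=0$ and $\kappa=1$, enlarging $R$ so that $R\ge\max\{\eta,1/\eta,\log3\}$.

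**Case (a).** Suppose the normalized margin is at least $\gamma_0>0$ for $k\ge k_0$. By (2) and (3), the norm is then increasing, and

$$\|x_{k+1}\|^2-\|x_k\|^2\ge2p\sum_aw_{k,a}\pi_a(x_k)q_a(x_k)\ge c_1e^{-C\|x_k\|^p},$$

where $c_1>0$ may depend on the run. Summing gives

$$k-k_0\le c_1^{-1}\|x_k\|^2e^{C\|x_k\|^p}.$$

Hence $\|x_k\|\to\infty$, and $\log(k+3)\le\|x_k\|^{p+1}$ for large $k$. Lemma 5 applies to a late epoch with $\kappa=p+1$.

**Case (c).** We show that the run reaches an epoch to which Lemma 5 applies. Choose a unit vector $z$ and $\sigma>0$ with $\langle\nabla q_a(u_0),z\rangle\ge10\sigma$ for all $a$. Choose $h\in(0,1/4)$ so that, within distance $3h$ of $u_0$, we have $D_a=\{\nabla q_a\}$ and $\|\nabla q_a-\nabla q_a(u_0)\|\le\sigma$.

Put $y^\circ=u_0+hz$. For $\|y-y^\circ\|\le2h$, using $q_a(u_0)=0$,

$$q_a(y)+\langle\nabla q_a(y),y^\circ-y\rangle\ge h\langle\nabla q_a(u_0),z\rangle-3h\sigma-2h\sigma\ge5h\sigma.$$

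Let $x^\circ=\alpha y^\circ$ and $\Lambda=h\sigma\alpha^p$. By homogeneity, whenever $\|x-x^\circ\|\le2h\alpha$,

$$\langle\nabla q_a(x),x^\circ-x\rangle\ge5\Lambda-q_a(x),\qquad\|\nabla q_a(x)\|\le C\alpha^{p-1}.\tag{13}$$

Put $W_k=\sum_aw_{k,a}\pi_a(x_k)$, so that $W_k\le\eta B|\mathcal A|$. If $x_k$ is in this ball and $c_0$ is small enough, then

$$\|x_{k+1}-x_k\|^2\le C\alpha^{2p-2}W_k^2\le\Lambda W_k.$$

Also $\pi_a(q_a-4\Lambda)\le e^{-4\Lambda}$ at every point, because $0\le\pi_a\le e^{-q_a}$. Expanding the squared distance and using (13) gives

$$\|x_{k+1}-x^\circ\|^2\le\|x_k-x^\circ\|^2-\Lambda W_k+2\eta B|\mathcal A|e^{-4\Lambda}.\tag{14}$$

Consider the first $T=\lceil e^{3\Lambda}\rceil$ epochs. They contain at most $ST\log(T+3)$ steps. For large $\alpha$, the last terms of (14) sum to at most $1$ over these steps. Since $\|x_0-x^\circ\|=h\alpha$, induction shows that the iterates stay in the ball and that

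$$\Lambda\sum_kW_k\le h^2\alpha^2+1.$$

Some epoch $t_0<T$ therefore has $\sum_kW_k\le\alpha^2e^{-3\Lambda}$. During this epoch the margins change by at most $C\alpha^{2p}e^{-3\Lambda}\le1$, so each $\pi_a$ changes by a factor of at most $e^2$. By (10) and $\eta\ge\alpha^{-\kappa}$, at the start of the epoch we have

$$\pi_a\le e^2Bb\,\alpha^{2+\kappa}e^{-3\Lambda}\le e^{-2\Lambda}\qquad\text{for all }a.$$

Since $e^{-q_a}=\pi_a/(1-\sum_{a'\in\mathcal A_{ij}}\pi_{a'})$ for $a\in\mathcal A_{ij}$, every margin at that point is at least $\Lambda$. Its norm lies in $[\alpha/4,2\alpha]$, so its normalized margin is at least $h\sigma2^{-p}$. Finally, $\log(t_0+3)\le3\Lambda+2$.

For sufficiently large $\alpha$, Lemma 5 now applies with $\gamma_0=h\sigma2^{-p}$ and exponent $\kappa+1$. ∎

### D.4 Proof of Corollary 1

Choose a neighborhood $U_1$ of $\mathcal E$, open in $\mathbb S$, whose closure lies in $U$. Choose $\sigma\in(0,\gamma_{\mathcal E}/2)$ so that $\gamma\le\gamma_{\mathcal E}-2\sigma$ on the boundary of $U_1$. Decrease $\sigma$ so that (F3) at the value $\gamma_{\mathcal E}$ holds on all strata wherever $|\gamma-\gamma_{\mathcal E}|\le2\sigma$. Let

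$$U'=\{u\in U_1:\gamma(u)>\gamma_{\mathcal E}-\sigma\}.$$

For large $R$, the curve in Lemma 5 satisfies $\gamma>\gamma_{\mathcal E}-2\sigma$, so it cannot leave $U_1$. Its limit lies in $U$ and satisfies $\gamma_{\mathcal E}-2\sigma\le\gamma(u_\infty)\le\gamma_{\mathcal E}$.

Since $0\in\mathcal D_0(u_\infty)$, formula (6) gives $\operatorname{grad}\gamma(u_\infty)=0$. Then (F3) forces $\gamma(u_\infty)=\gamma_{\mathcal E}$, and hence $u_\infty\in\mathcal E$. ∎
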